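\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof that Cardinal Grid Slime Trail\\ is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Slime Trail, two players take turns moving one token, which may never revisit a square, and each tries to bring it to a goal of their own color. Pham and Ferland (2026) showed that the game is PSPACE-complete on square grids with four-directional movement, where squares may be missing and each player may have several goals. Their proof uses six kinds of gadget, including a crossover with eighteen cases. We give a short, self-contained proof of the same theorem by a reduction from QBF. Only one gadget, a ring of ten squares around a goal, is analyzed under the rules of Slime Trail. Every square of our boards has at most three neighbors, and the result carries over to eight-directional movement.
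\end{abstract}

\section{Introduction}

Slime Trail, invented by Bill Taylor in 1992, is a combinatorial game known from the Portuguese national championship of mathematical games. Two players steer a single token toward rival goals, and the squares it leaves behind can never be used again. Section~\ref{sec:rules} gives the rules.

Ferland and Burke \cite{FB} proved the game PSPACE-complete on planar graphs and asked about grids. Pham and Ferland \cite{PF} answered the question with a reduction from the Quantified Boolean Formula (QBF) problem. They build two variable gadgets and choice, merge, diode and crossover gadgets directly on the grid. Much of the work goes into showing that neither player profits from leaving the intended route.

\subsection{Variant Studied in This Paper}

We study the same game as \cite{PF}. Moves are orthogonal, the board may have missing (already slimed) squares, and a player may own more than one goal. Section~\ref{sec:eight} adds diagonal moves.

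\subsection{Our Contributions}

We give a simpler proof of the main theorem of \cite{PF}, assuming only the PSPACE-completeness of QBF. Two ideas account for the saving.

First, we put a diode on \emph{every} connection. The board then behaves like a directed graph, where variables and clauses are easy to handle and a crossing needs six vertices and two one-line cases. Second, we draw each vertex of that graph as a plain row of squares, and shift Red's rows up by one. The rows do all of the choosing and merging, and the shift settles all questions of parity at once.

Several ingredients come from earlier work. Section~\ref{sec:qbf} adapts the Geography reduction of Schaefer \cite{Sch} and the crossover of Lichtenstein and Sipser \cite{LS}, with Geography viewed as a game on owned vertices as in \cite{AR}. Replacing every arc by an undirected gadget is a known technique (see, for example, \cite{RS}), and so is drawing vertices as horizontal segments \cite{TT}. Our diode is the ring of \cite{PF}, with its two outer goals replaced by one inner goal, and the rotation in Section~\ref{sec:eight} is also from \cite{PF}. We prove everything that we need about these constructions.

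\section{Game Rules}\label{sec:rules}

\subsection{Movement, Winning and Losing}

A \emph{board} of Cardinal Grid Slime Trail is a finite connected set of squares $(x,y)\in\mathbb Z^2$, two of which are adjacent whenever they share a side. Some squares are blue goals and some are red goals, with at least one of each color. The token starts on a given square that is not a goal.

Blue and Red alternate turns, Blue first. A move takes the token to an adjacent unslimed square and \emph{slimes} the square it left. When the token lands on a goal, the owner of that goal wins, whoever made the move. A player with no legal move loses. The decision problem asks whether Blue has a winning strategy.

\subsection{The Reachability Constraint}

A move is legal only if, afterward, the token is on a goal or can reach one through unslimed squares. In particular, the first step of any unslimed path from the token to a goal is legal. Such a path exists at the start, and the rule preserves its existence. So nobody is ever stuck, and \emph{every game ends on a goal}.

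\section{Preliminaries}

\subsection{Computational Complexity Background}

Our starting point is the following PSPACE-complete problem \cite{Pap}.

\begin{definition}[QBF]
Given nonempty clauses $C_1,\dots,C_m$ over the variables $x_1,\dots,x_n$, with $m,n\ge1$, decide whether
\[
\exists x_1\,\forall x_2\,\exists x_3\cdots Q_nx_n:\ C_1\wedge\dots\wedge C_m
\]
is true, where the quantifiers alternate.
\end{definition}

\subsection{Colored Geography}

The reduction passes through a version of Geography in which turns need not alternate.

\begin{definition}[Colored Geography]\label{def:geo}
An instance is a finite directed graph whose vertices are colored blue or red, with a blue start vertex that has no incoming arc. Every vertex has at least one outgoing arc, and a vertex with several incoming arcs has exactly one outgoing arc. A token begins at the start vertex. At each step, the owner of the current vertex moves it along an outgoing arc. As soon as a vertex is visited for the second time, the owner of that vertex loses.
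\end{definition}

The game is finite and has no draws, so one player has a winning strategy. The repeated vertex that ends a play is not the start, so it has been entered twice. The two entries use different arcs, since otherwise the tail of their common arc would have been repeated earlier. Hence \emph{the repeated vertex has only one outgoing arc, and that arc has already been used}.

We will need instances that come with a drawing.

\begin{definition}[Layout]
A \emph{layout} draws the vertices as disjoint horizontal segments, called \emph{bars}, and the arcs as pairwise disjoint simple paths of horizontal and vertical segments. All segments have integer endpoints. An arc leaves the bar of its tail vertically, reaches the bar of its head vertically, and meets no bar in between. Its two endpoints are its \emph{ports}.
\end{definition}

\section{Main Result}

\begin{theorem}\label{thm:main}
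Deciding the winner of Cardinal Grid Slime Trail is PSPACE-complete, even on boards in which every square has at most three neighbors.
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{lem:member}. For hardness, Lemma~\ref{lem:qbf} turns a formula into an equivalent Colored Geography instance with a layout. Section~\ref{sec:grid} turns that layout, in polynomial time, into a board of the stated kind, and Lemma~\ref{lem:sim} shows that the winner is unchanged.
\end{proof}

\begin{lemma}\label{lem:member}
The winner of Cardinal Grid Slime Trail can be computed in polynomial space.
\end{lemma}

\begin{proof}
A game on $N$ squares lasts fewer than $N$ moves, and a graph search tests whether a move is legal. Depth-first evaluation of the game tree therefore uses polynomial space.
\end{proof}

\section{The QBF Reduction}\label{sec:qbf}

\begin{lemma}\label{lem:qbf}
From a QBF instance one can compute, in polynomial time, a Colored Geography instance that Blue wins if and only if the formula is true, together with a layout of polynomial width and height.
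\end{lemma}

\begin{proof}
We build a graph, draw it with crossings, and then remove the crossings.

\medskip\noindent\textbf{The graph.}
For each $i\le n$, take a vertex $t_i$, blue for odd $i$ and red for even $i$, two red literal vertices $x_i,\bar x_i$, and a blue vertex $z_i$. Add a red vertex $r=t_{n+1}$ and a blue vertex $C_j$ for each clause. The start is $t_1$. The arcs are
\[
t_i\to x_i\to z_i,\qquad t_i\to\bar x_i\to z_i,\qquad z_i\to t_{i+1},\qquad r\to C_j,
\]
together with a \emph{test arc} $C_j\to\ell$ for each literal $\ell$ of $C_j$. Only the literals and the $z_i$ can have several incoming arcs, so the conditions of Definition~\ref{def:geo} hold.

The players first choose one literal of each variable, in quantifier order. Call the visited literals true. Red then picks a clause, and Blue picks a literal in it. If that literal is true, a red vertex is repeated and Red loses. If it is false, the token must continue to some $z_i$, a blue vertex is repeated, and Blue loses. So Blue wins exactly when the formula is true. Note that every play uses just one test arc.

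\medskip\noindent\textbf{The drawing.}
Place the bars along a horizontal line in the order
\[
t_1,x_1,z_1,\ \dots,\ t_n,x_n,z_n,\ r,\ C_1,\dots,C_m,\ \bar x_n,\dots,\bar x_1,
\]
making them long enough for all ports to be distinct (Figure~\ref{fig:layout}). An arc other than a test arc either joins consecutive bars or joins one of the pairs
\[
\{t_1,\bar x_1\},\{z_1,\bar x_1\},\ \dots,\ \{t_n,\bar x_n\},\{z_n,\bar x_n\},\ \{r,C_m\},\dots,\{r,C_1\},
\]
each of which is nested in the one before. These arcs can therefore be drawn as disjoint $\sqcup$-shapes below the line. Draw the test arcs as $\sqcap$-shapes above the line, each at its own height. The only intersections between arcs are points where the horizontal part of one test arc crosses a vertical part of another.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[x=0.235cm,y=0.36cm,>=stealth]
\foreach \p/\col/\lab in {0/blue/{t_1},6/red/{x_1},12/blue/{z_1},18/red/{t_2},24/red/{x_2},30/blue/{z_2},36/red/{r},42/blue/{C_1},48/blue/{C_2},54/red/{\bar x_2},60/red/{\bar x_1}}{
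  \draw[\col,line width=2.5pt] (\p,0)--(\p+4,0);
  \node[above,font=\scriptsize] at (\p+2,0) {$\lab$};}
\foreach \p/\q/\h in {4/6/-1,10/12/-1,16/18/-1,22/24/-1,28/30/-1,34/36/-1,40/42/-1,38/50/-2,54/32/-3,20/58/-4,60/14/-5,2/64/-6,45/55/2,43/9/3,49/27/4,51/7/5}{
  \draw[->] (\p,0)--(\p,\h)--(\q,\h)--(\q,0);}
\end{tikzpicture}
\caption{The drawing for $\exists x_1\forall x_2:(x_1\vee\bar x_2)\wedge(x_1\vee x_2)$, before crossings are removed.}
\label{fig:layout}
\end{figure}

\medskip\noindent\textbf{The crossings.}
At a crossing of two arcs, numbered $1$ and $2$, insert blue vertices $a_1,a_2,c$ and red vertices $g,b_1,b_2$. Cut arc $i$ so that it enters $a_i$ and resumes from $b_i$, and add the arcs
\[
a_1\to g,\quad a_2\to g,\quad g\to c,\quad c\to b_1,\quad c\to b_2,\quad b_1\to a_2,\quad b_2\to a_1.
\]
The new vertices with several incoming arcs are $a_1,a_2,g$, and each has one outgoing arc, as required. To obtain a layout, scale the drawing by $10$ and put a copy of Figure~\ref{fig:cross} at each crossing, reflected horizontally or vertically to match the directions of the two arcs.

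\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.68,>=stealth]
\draw[gray!25] (-4,-4) grid (4,4);
\draw[blue,line width=2.5pt] (-3,-2)--(-1,-2) (1,-2)--(3,-2) (-1,1)--(1,1);
\draw[red,line width=2.5pt] (-3,2)--(-1,2) (1,2)--(3,2) (-1,-1)--(1,-1);
\node[above] at (-2,-2) {$a_1$}; \node[above] at (2,-2) {$a_2$};
\node[below] at (0,-1) {$g$};    \node[above] at (0,1) {$c$};
\node[below] at (-2,2) {$b_2$};  \node[below] at (2,2) {$b_1$};
\foreach \s in {-1,1}{
  \draw[->,thick] (\s,-2)--(\s,-1);
  \draw[->,thick] (\s,1)--(\s,2);
  \draw[->,thick] (3*\s,2)--(3*\s,-2);}
\draw[->,thick] (0,-1)--(0,1);
\draw[->,thick] (-5,0) node[left]{arc 1}--(-4,0)--(-4,-3)--(-2,-3)--(-2,-2);
\draw[->,thick] (2,2)--(2,3)--(4,3)--(4,0)--(5,0) node[right]{arc 1};
\draw[->,thick] (0,-4.5) node[below]{arc 2}--(0,-3)--(2,-3)--(2,-2);
\draw[->,thick] (-2,2)--(-2,3)--(0,3)--(0,4.5) node[above]{arc 2};
\end{tikzpicture}
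\caption{The crossover. Nothing changes outside the $8\times8$ box centered on the crossing.}
\label{fig:cross}
\end{figure}

Suppose the token enters an unvisited crossover at $a_1$; the case of $a_2$ is symmetric. It must proceed through $g$ to $c$. There are two ways to deviate.
\begin{itemize}
\item If Blue moves to $b_2$, then Red moves to $a_1$, and Blue loses.
\item If Blue moves to $b_1$ and Red moves to $a_2$, then the token returns to $g$, and Red loses.
\end{itemize}
Otherwise the token resumes arc $1$ from $b_1$. A play of the original game uses one test arc, so it meets each crossing at most once. The winner of the original game therefore still wins, by following the same strategy, never deviating, and punishing any deviation. All of these steps take polynomial time and produce polynomially bounded coordinates.
\end{proof}

\section{Grid Gadget Implementation}\label{sec:grid}

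We now turn the layout of Lemma~\ref{lem:qbf} into a board.

\subsection{Bars and Arcs}

Multiply all coordinates by $20$. Then raise every red bar by one unit, lengthening or shortening the vertical segments attached to it. Take the lattice points on the bars and arcs as squares of the board, and put the token on a port of the start bar.

The sum $x+y$ is even at the ports of blue bars and odd at the ports of red bars. Blue begins on an even square, and every move changes the parity. Thus, however play proceeds, \emph{the player to move from a port is the owner of its bar}.

\subsection{Diode Gadget}

Every arc receives one diode. Let $P$ be the owner of the arc's head, and let $Q$ be the other player. Choose coordinates in which the head port is $(0,0)$ and the arc arrives from above, reflecting vertically if necessary. Add squares to complete the \emph{ring} formed by the boundary of $[0,2]\times[2,5]$, and add a goal for $Q$ at $(1,4)$, as in Figure~\ref{fig:diode}. The square $(1,3)$ is left out.

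Call $(0,5)$ the \emph{fork} and $(0,2)$ the \emph{join}. They divide the ring into two sides. Since $P$ moves from the port, parity shows that $Q$ moves from the fork, while $P$ moves from the join and from all three neighbors of the goal, namely $(0,4)$, $(1,5)$ and $(2,4)$.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.8]
\foreach \x/\y in {-2/0,0/0,2/0,0/2,0/4,0/6,2/2,2/4,1/5}{
  \draw (\x-0.5,\y-0.5) rectangle (\x+0.5,\y+0.5);
  \node at (\x,\y) {$P$};}
\foreach \x/\y in {-1/0,1/0,0/1,0/3,0/5,1/2,2/3,2/5}{
  \draw[fill=gray!20] (\x-0.5,\y-0.5) rectangle (\x+0.5,\y+0.5);
  \node at (\x,\y) {$Q$};}
\draw[fill=black] (0.5,3.5) rectangle (1.5,4.5);
\node[white,font=\scriptsize] at (1,4) {goal};
\node[left] at (-0.6,5) {fork $(0,5)$};
\node[left] at (-0.6,2) {join $(0,2)$};
\node[below] at (0,-0.5) {port $(0,0)$};
\node[right] at (2.6,0) {bar of the head};
\draw[->,thick,>=stealth] (0,7.3) node[above]{from the tail}--(0,6.6);
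\end{tikzpicture}
\caption{The diode. The goal belongs to $Q$. Every other square is labeled with the player who moves from it.}
\label{fig:diode}
\end{figure}

This completes the board. Segments that were disjoint in the layout are now at least $19$ apart, and each diode stays within $5$ of its port in each coordinate, so there are no unintended adjacencies. Every square has at most three neighbors, and those with three are ports or lie in diodes. The board is connected, and the arcs into $x_1$ and $z_1$ supply goals of both colors. It fits in a rectangle of polynomial size and is computed in polynomial time.

From now on, the squares of an arc include its diode and exclude its ports, which belong to the bars. A bar or arc is \emph{clean} if none of its squares is slimed.

\begin{lemma}\label{lem:diode}
Suppose the token enters a clean arc whose head is owned by $P$, and let $Q$ be the other player.
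\begin{enumerate}
\item[(a)] If it enters from the head, then $Q$ can force a win.
\item[(b)] If it enters from the tail, and the head's bar and outgoing arcs are clean, then $P$ can force the token to reach the head's bar.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The token passes the join and follows one side of the ring. Unless it lands on $Q$'s goal, it reaches the fork. There $Q$ turns into the other side of the ring. This is legal, because both $(0,4)$ and $(1,5)$ are adjacent to the goal. The fork and the join are now slimed, so the only goal on which the game can end is $Q$'s.

(b) Player $P$ keeps the token moving forward: to the fork, along whichever side $Q$ picks there, and from the join down to the port. Apart from the choice at the fork, all of $Q$'s moves are forced. Each of $P$'s moves is legal, because an unslimed path continues through the head's bar to the goal of an outgoing arc.
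\end{proof}

\subsection{Equivalence Proof}

\begin{lemma}\label{lem:sim}
The player who wins the Colored Geography instance also wins Slime Trail on the constructed board.
\end{lemma}

\begin{proof}
Let $W$ be that player, with winning strategy $\sigma$, and let $L$ be the opponent. Player $W$ maintains the following invariant, which holds at the start:
\begin{quote}
Whenever the token arrives on a bar, the bars and arcs it has visited form a play of Colored Geography, finished or not, that is consistent with $\sigma$.
\end{quote}
All other bars and arcs are then clean. Since $\sigma$ wins, such a play never repeats a vertex of $W$. Suppose the token has just arrived on the bar of $v$.

\medskip\noindent\textbf{Leaving the bar.}
If $W$ owns $v$, this is the first visit, so the bar and its outgoing arcs are clean. Player $W$ moves from every port of the bar, and moves from its other squares are forced. So $W$ can steer the token into the arc chosen by $\sigma$. These moves are legal, because they follow an unslimed path to that arc's goal.

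Suppose $L$ owns $v$. The bar contains no goal, so the token must leave it. It must do so by a clean arc, since a used arc is slimed at both ends. If this is an incoming arc, $W$ wins by Lemma~\ref{lem:diode}(a). Otherwise it is an unused outgoing arc. A repeated vertex has no such arc, so the Geography play is unfinished, and we treat this arc as $L$'s move.

\medskip\noindent\textbf{Crossing the arc.}
In either case, unless $W$ already has a forced win, the token has entered a clean arc $v\to w$ that extends the play consistently with $\sigma$. If $L$ owns $w$, the goal on this arc is $W$'s. Whatever moves are made, either $W$ wins there or the token reaches the bar of $w$. If $W$ owns $w$, then $w$ is unvisited, so its bar and outgoing arcs are clean. Then $W$ brings the token to that bar by Lemma~\ref{lem:diode}(b).

\medskip
So $W$ either wins or restores the invariant at the next bar. The game is finite, and therefore $W$ wins.
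\end{proof}

\section{Extension to Eight-Directional Movement}\label{sec:eight}

In the eight-directional game, squares that share only a corner are also adjacent, and the rules are otherwise the same. The rotation used in \cite{PF} transfers the result.

\begin{theorem}
Deciding the winner of eight-directional Slime Trail, with missing squares and multiple goals allowed, is PSPACE-complete.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:member} applies unchanged. For hardness, apply the injective map $T(x,y)=(x-y,\,x+y)$ to a cardinal board, its goals and its token. Since
\[
\max(|p-q|,|p+q|)=|p|+|q|,
\]
two squares are orthogonally adjacent exactly when their images are adjacent in the eight-directional sense. The two games are therefore isomorphic.
\end{proof}

\section{Conclusion}

We have reproved the PSPACE-completeness of Slime Trail on square grids with missing squares and multiple goals. One diode, repeated on every arc, lets the board simulate a directed game, and the variables, clauses and crossings are all handled in that game.

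\subsection{Future Work}

Two questions from \cite{FB,PF} are not addressed here.
\begin{enumerate}
\item Our boards have one goal for each arc. Is the game still hard when each player has exactly one goal?
\item Is the game hard on boards of hexagonal cells? By the argument above, it would be enough to realize the bars, arcs and diodes there with the same parities and no extra adjacencies.
\end{enumerate}

\end{document}
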